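# Restoring Feasibility in $\tilde O(\kappa^{2/3})$ Iterations: Subgradient Projection with Outer Approximation for Positive Semidefinite Coefficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how quickly the subgradient projection method of Sugishita and Anjos restores feasibility in a semidefinite program whose coefficient matrices are positive semidefinite with a positive definite sum. The relaxations of max-cut and graph partitioning have this form. Let $\kappa$ be the condition number of the constraint, and suppose that the objective steps are zero or sufficiently small. The classical analysis needs about $\kappa^2$ iterations to halve the violation, and accelerated smoothing needs about $\kappa$. We prove that cuts built from the negative part of the slack matrix need only $\kappa^{2/3}$ iterations, up to a logarithmic factor, and that this exponent is attained on weighted max-cut instances. For minimum-eigenvector cuts the sharp exponent is 2. It is also 2 when both cuts are used, so the tighter outer approximation loses the speed-up in the worst case.

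**Keywords:** Semidefinite Programming, Subgradient Projection Method, Outer Approximation, Iteration Complexity

## 1 Introduction

Large semidefinite programming (SDP) problems are often solved by methods that replace the semidefinite constraint with linear inequalities, called cuts. The standard cut comes from an eigenvector for the smallest eigenvalue of the slack matrix; see Krishnan and Mitchell [8]. Bertsimas and Cory-Wright [2] aggregate the eigenvectors of all negative eigenvalues into one cut. Sasaki et al [16] place both constructions in a family of spectral-gauge cuts and analyse Kelley's method with them.

Sugishita and Anjos [17] use cuts inside the subgradient projection method of Nedić [11]. They compare three outer approximations: `min` uses the eigenvector cut, `comb` uses the negative part of the slack matrix, and `min+comb` uses both. On their SDPLIB instances, at tolerance $10^{-2}$, these take 183–1061, 20–37 and 21–32 iterations, respectively. Their convergence theorem does not distinguish between the three.

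To our knowledge, the available rates do not distinguish between them either. Let $\kappa$ be the product of the Lipschitz constant and the error bound constant of the constraint. Polyak's analysis [14] shows that $O(\kappa^2)$ subgradient projections halve the distance to the feasible set. Devanathan and Boyd [5] obtain the same rate when earlier cuts are kept. For matrices of order $m$, the accelerated smoothing method of Nesterov [12] halves the violation with $O(\kappa\sqrt{\log m})$ eigendecompositions.

In this paper, we ask whether the choice of cut changes the exponent of $\kappa$. We use a property shared by both test families of [17]: every coefficient matrix is positive semidefinite. Table 1 gives the answer for this class.

**Table 1** Worst-case number of iterations needed to halve the violation, under Assumption 1 and with zero objective steps

| Approach | Upper bound | Lower bound | Instance for the lower bound |
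|---|---|---|---|
| `min` | $O(\kappa^2\log 2\kappa)$, classical | $\Omega(\kappa^2)$ | weighted max-cut |
| `comb` | $O(\kappa^{2/3}\log 2m)$ | $\Omega(\kappa^{2/3})$ | weighted max-cut |
| `min+comb` | $O(\kappa^2\log 2\kappa)$, classical | $\Omega(\kappa^2)$ | diagonal matrices |

Thus `comb` has a smaller exponent than accelerated smoothing, although it uses no momentum and no knowledge of $\kappa$. For max-cut we have $\kappa^2=m$, and the comparison between `comb` and `min` is $m^{1/3}$ against $m$. We also show that outer approximations made of spectral cuts, as defined in Section 3.2, cannot achieve an exponent below $2/5$.

Finding some feasible point is trivial in this class. A subgradient method, however, must restore feasibility without moving further from any feasible point. The steps counted in Table 1 have this property, so our upper bound also yields a complexity bound for optimization. Garber and Kretzu [6] use the same property as a substitute for projection in online optimization.

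The main difficulty is that the negative part of a matrix is not a monotone function in the semidefinite order. Failures of monotonicity are a known obstacle for covering SDP; see Jambulapati et al [7] and the erratum attached to that paper. Our proof does not need this monotonicity. It balances two estimates, in the spirit of the width reduction argument of Christiano et al [3].

Section 2 describes the method, states the upper bounds and applies them to two step size rules. Section 3 states the lower bounds, and Section 4 discusses limitations. The longer proofs are in the appendices.

## 2 Existing Approaches and New Bounds

### 2.1 Subgradient Projection with Outer Approximations

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad S(x):=\mathcal A(x)-C\succeq0,\qquad \mathcal A(x):=\sum_{i=1}^n x_iA_i, \tag{1}$$

where $C,A_1,\dots,A_n$ are symmetric matrices of order $m$. Let $F$ be its feasible set.

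We write $B\bullet S=\operatorname{tr}(BS)$ and $\mathcal A^*(B)=(A_i\bullet B)_{i=1}^n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\Pi$ the Euclidean projection. The projection of a symmetric matrix $M$ onto the positive semidefinite cone is $M^+$. Define

$$M(x):=-S(x),\qquad g(x):=\lambda_{\max}(M(x)),\qquad N(x):=M(x)^+.$$

Each $B\succeq0$ gives a *cut* $H(B):=\{x:B\bullet S(x)\ge0\}\supset F$. For a unit eigenvector $v$ of $M(x)$ with eigenvalue $g(x)$, put

$$H_{\min}(x):=H(vv^T),\qquad H_{\rm comb}(x):=H(N(x)).$$

The second cut is called the Frobenius cut in [16]. For diagonal data it is a surrogate constraint in the sense of Yang and Murty [18].

Given step sizes $\alpha^{(k)}\ge0$ and subgradients $t^{(k)}\in\partial f(x^{(k)})$, the method of [17] is

$$y^{(k)}=\Pi_{P^{(k)}}\big(x^{(k)}-\alpha^{(k)}t^{(k)}\big),\qquad z^{(k)}=\Pi_{H_{\min}(y^{(k)})}\big(y^{(k)}\big),\qquad x^{(k+1)}=\Pi_{Q^{(k)}}\big(z^{(k)}\big). \tag{2}$$

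The middle step is the subgradient projection for $g$. Starting from $Q^{(-1)}=\mathbb R^n$, the outer approximations are

$$P^{(k)}=Q^{(k-1)}\cap H_*(x^{(k)}),\qquad Q^{(k)}=P^{(k)}\cap H_*(y^{(k)}).$$

Here $H_*$ is $H_{\min}$ for `min`, $H_{\rm comb}$ for `comb`, and their intersection for `min+comb`. (We read $P_{\min}^{(k-1)}$ in equation (14) of [17] as $P_{\min}^{(k)}$, in line with equation (15) there.)

### 2.2 Positive Semidefinite Coefficient Matrices

**Assumption 1.** *The data satisfy the following conditions.*

1. *$A_i\succeq0$ for every $i$.*
2. *$\tau:=\max_{\|x\|=1}\lambda_{\min}(\mathcal A(x))>0$.*
3. *$f$ is convex, and its subgradients have norm at most $C_f$, where $C_f>0$.*

Given the first condition, the second is equivalent to $\sum_iA_i\succ0$. Nothing is assumed about $C$. Let $u$ be a unit vector attaining $\tau$, and define

$$C_g:=\max_{\|x\|=1}\|\mathcal A(x)\|,\qquad \kappa:=C_g/\tau\ge1.$$

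For every $B\succeq0$,

$$\tau\operatorname{tr}B\le u^T\mathcal A^*(B)\le\|\mathcal A^*(B)\|\le C_g\operatorname{tr}B. \tag{3}$$

The function $g$ is $C_g$-Lipschitz. Moreover, $x+[g(x)]^+u/\tau\in F$, which gives the error bound of Deng and Hu [4] used in [17]. With zero step sizes, Polyak's argument [14] shows that each iteration multiplies $\operatorname{dist}(x,F)^2$ by at most $1-\kappa^{-2}$. Hence all three approaches satisfy

$$g(x^{(k)})\le\kappa\,(1-\kappa^{-2})^{k/2}\,[g(x^{(0)})]^+. \tag{4}$$

In the max-cut relaxation, $\mathcal A(x)=\operatorname{Diag}(x)$ and $4C$ is the Laplacian of a graph with nonnegative weights, so $\kappa^2=m$. Graph partitioning adds the all-ones matrix as a further coefficient. If this matrix is scaled to unit norm, then $\kappa^2\le2m$.

Under Assumption 1, a projection onto a new cut cannot violate an old one.

**Lemma 2.** *Suppose that Assumption 1 holds. Let $Q$ be an intersection of cuts, $x\in Q$ and $0\ne B\succeq0$. Then every $x'\ge x$ lies in $Q$ and satisfies $M(x')\preceq M(x)$. Furthermore,*

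$$\Pi_{Q\cap H(B)}(x)=\Pi_{H(B)}(x)=x+\frac{[B\bullet M(x)]^+}{\|\mathcal A^*(B)\|^2}\,\mathcal A^*(B)\ \ge\ x.$$

*Proof.* The first claim follows from $\mathcal A(x'-x)\succeq0$. Since $\mathcal A^*(B)\ge0$, the projection onto the half-space $H(B)$ is at least $x$. It therefore lies in $Q$. □

For $x\notin F$ define

$$d(x):=\mathcal A^*(N(x)),\qquad s(x):=\frac{\|N(x)\|_F^2}{\|d(x)\|^2},\qquad p(x):=s(x)\,d(x),$$

and let $d(x)=p(x)=0$ on $F$. The vector $p(x)$ is Polyak's step for the function $\|N(\cdot)\|_F$. Steps of this form are also used for split feasibility problems [10].

For `comb`, Lemma 2 gives $\Pi_{P^{(k)}}(x^{(k)})=x^{(k)}+p(x^{(k)})$. By nonexpansiveness, $y^{(k)}$ lies within $C_f\alpha^{(k)}$ of this point. The lemma also gives $x^{(k+1)}\ge z^{(k)}\ge y^{(k)}$. Therefore

$$M(x^{(k+1)})\preceq M(y^{(k)})\preceq M(x^{(k)})-\mathcal A\big(p(x^{(k)})\big)+C_fC_g\alpha^{(k)}I. \tag{5}$$

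### 2.3 Convergence Analysis

Our main result is the following.

**Proposition 3.** *Suppose that Assumption 1 holds and that (2) uses* `comb`*. Let $0<\varepsilon<g(x^{(k_0)})$, and put*

$$K=\lceil3\kappa^{2/3}\rceil,\qquad J=\Big\lceil1+3\ln\frac{m\,g(x^{(k_0)})}{\varepsilon}\Big\rceil.$$

*If $\sum_{k=k_0}^{k_0+JK-1}\alpha^{(k)}\le\varepsilon/(8mC_fC_g)$, then $g(x^{(k)})\le\varepsilon$ for some $k$ with $k_0\le k\le k_0+JK$.*

The proof uses only the relation between $M(x^{(k+1)})$ and $M(x^{(k)})$ in (5). The same bound therefore holds for the plain iteration $x\mapsto x+p(x)$, which stores no cuts and solves no quadratic programs.

For diagonal data, the dependence on $\kappa$ is only logarithmic.

**Proposition 4.** *Suppose that Assumption 1 holds, that $C,A_1,\dots,A_n$ are diagonal, and that (2) uses* `comb` *with zero step sizes. Then $g(x^{(k)})\le2^{-k}m\kappa\,[g(x^{(0)})]^+$.*

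Both propositions are proved in Appendix A.

### 2.4 Applications to Step Size Rules

The implementation in [17] multiplies the step size by $0.8$ whenever $g(y^{(k)})$ exceeds a tolerance. Proposition 3 bounds how long this can continue.

**Corollary 5.** *Suppose that Assumption 1 holds and that (2) uses* `comb`*, with $\alpha^{(k+1)}=0.8\,\alpha^{(k)}$ whenever $g(y^{(k)})>\varepsilon>0$. A run of consecutive such iterations starting at $k_0$ has length $O(\kappa^{2/3}\ln(2m\Gamma/\varepsilon))$, where $\Gamma=[g(x^{(k_0)})]^++5C_fC_g\alpha^{(k_0)}$.*

*Proof.* By (5), $g(x^{(k)})$ and $g(y^{(k)})$ are at most $\Gamma$ during the run. In particular, $\Gamma>\varepsilon$. After $O(\ln(2m\Gamma/\varepsilon))$ iterations, the remaining step sizes of the run sum to at most $\varepsilon/(16mC_fC_g)$. From then on, (5) gives

$$g(x^{(k)})\ge g(y^{(k)})-C_fC_g\alpha^{(k)}>\varepsilon/2.$$

Proposition 3, applied with $\varepsilon/2$, bounds the rest of the run. □

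To bound the cost of optimization, we use a switching rule of the type studied by Nesterov [13].

**Corollary 6.** *Suppose that Assumption 1 holds. Let $\bar x\in F$, for example an optimal solution. Let $\|x^{(0)}-\bar x\|\le R$ and $E:=RC_f/\varepsilon\ge1$. Run (2) with* `comb`*, taking $\alpha^{(k)}=\varepsilon/C_f^2$ if $g(x^{(k)})\le\tau\varepsilon/C_f$ and $\alpha^{(k)}=0$ otherwise. For some*

$$k=O\big(\kappa^{2/3}E^2\ln(2m\kappa)\big),$$

*the point $x^{(k)}+(\varepsilon/C_f)u$ is feasible and has objective value at most $f(\bar x)+2\varepsilon$.*

*Proof.* Call iteration $k$ productive if $\alpha^{(k)}>0$. It suffices to reach a productive iteration with $f(x^{(k)})\le f(\bar x)+\varepsilon$.

No projection in (2) increases the distance to $\bar x$. A productive iteration with $f(x^{(k)})>f(\bar x)+\varepsilon$ decreases the squared distance by at least

$$2\alpha^{(k)}\varepsilon-(\alpha^{(k)}C_f)^2=\varepsilon^2/C_f^2.$$

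So at most $E^2$ productive iterations precede the required one.

Initially, $g$ is at most $C_gR$, which is $\kappa E$ times the threshold $\tau\varepsilon/C_f$. After a productive iteration it is at most $1+\kappa$ times the threshold, by (5). Applying Proposition 3 to each run of unproductive iterations gives the bound. □

The classical bound for the switching rule is $O(\kappa^2E^2)$. For linear $f$, smoothing an exact penalty [12] gives $O(\kappa E\sqrt{\log m})$. Up to logarithms, Corollary 6 always improves on the first bound, and it improves on the second when $E<\kappa^{1/3}$.

## 3 Worst-Case Instances

### 3.1 Results for the Three Outer Approximations

The exponents in (4) and Proposition 3 are sharp.

**Proposition 7.** *For every integer $L\ge1$ and each of the three approaches, there are an instance satisfying Assumption 1 and a starting point such that*

$$g(x^{(k)})>\tfrac12\,g(x^{(0)})>0\qquad\text{for }0\le k\le L. \tag{6}$$

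*This holds for every choice of eigenvectors, provided that the step sizes are zero or sufficiently small. The instances can be chosen as follows.*

1. *For* `min`*: a weighted max-cut instance with $\kappa^2=m=4L+2$.*
2. *For* `min+comb`*: a diagonal instance with $\kappa^2=2L+1$ and $m=O(L^3)$.*
3. *For* `comb`*: a weighted max-cut instance with $\kappa^2=m=O(L^3)$.*

The proof is given in Appendix B. For a linear objective, multiplying $C$ and $x^{(0)}$ by a large number is equivalent to shrinking the step sizes. The lower bounds thus also apply to the adaptive rule of [17], for which $\alpha^{(k)}\le1.2^k$.

By Proposition 4, `comb` with zero step sizes halves the violation of the second instance in $O(\log 2L)$ iterations. On that instance, adding the eigenvector cut slows the method exponentially. The eigenvector step overshoots on many slightly violated rows and thereby satisfies the aggregated cut, which then has no effect.

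### 3.2 Results for General Spectral Cuts

Call a cut $H(B)$ *spectral at $x$* if $B=vv^T$ for an eigenvector $v$ of $S(x)$, or if the range of $B$ lies in the range of $N(x)$. This includes the spectral-gauge cuts of [16, Theorem 3.3].

We say that the outer approximations are *spectral* if every $P^{(k)}$ is an intersection of cuts that are spectral at points among $x^{(0)},y^{(0)},\dots,x^{(k)}$, and likewise for $Q^{(k)}$ with $y^{(k)}$ also allowed.

**Proposition 8.** *For every integer $L\ge1$ there are an instance satisfying Assumption 1, with $m=2L+1$ and $\kappa=O(L^{5/2})$, and a starting point such that (6) holds with zero step sizes for all spectral outer approximations. It also holds for the iteration $x\mapsto x+p(x)$.*

The proof is given in Appendix C. In particular, the logarithmic bound of Proposition 4 does not extend to noncommuting data for any choice of spectral cuts.

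## 4 Conclusions

For positive semidefinite coefficient matrices, we have determined the worst-case cost of halving the violation with each outer approximation of [17], up to logarithmic factors. The exponent of $\kappa$ is $2/3$ for `comb` and $2$ for `min` and `min+comb`.

The results have several limitations. Corollary 5 bounds the infeasible runs of the adaptive rule, but does not show that this rule reaches an optimal solution. Our bounds concern the worst case and do not explain the nearly constant iteration counts of `comb` in [17]. Nor do they give the fastest method for the max-cut relaxation: at fixed accuracy, specialised non-Euclidean methods [1, 9] need only polylogarithmically many iterations.

Finally, the best exponent achievable with spectral cuts lies between $2/5$ and $2/3$, and we do not know its value. Our instance for `comb` uses the middle step of (2), so the same gap remains for the iteration $x\mapsto x+p(x)$.

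## Appendix A Proofs of Propositions 3 and 4

Assumption 1 is in force in this appendix. By Weyl's inequalities, $\operatorname{tr}M^+$ and $\|M^+\|_F$ are nondecreasing in the semidefinite order. We also use $B\bullet M\le\|B\|_F\|M^+\|_F$ for $B\succeq0$.

**Lemma 9.** *Let $N,D\succeq0$, $M'\preceq N-D$ and $N'=(M')^+$. Then*

$$N\bullet D\le\|N\|_F^2-\|N'\|_F^2+\|D\|\,(\operatorname{tr}N-\operatorname{tr}N').$$

*Proof.* By monotonicity we may take $M'=N-D$. Choose an orthonormal basis in which $N-D=\operatorname{Diag}(Y_1,-Y_2)$ with $Y_1,Y_2\succeq0$, and partition $N$ and $D$ accordingly. Then $N'=\operatorname{Diag}(Y_1,0)$, $N_{11}=Y_1+D_{11}$ and $N_{12}=D_{12}$. Hence

$$\begin{aligned}\|N\|_F^2-\|N'\|_F^2&=(N_{11}+Y_1)\bullet D_{11}+2\|N_{12}\|_F^2+\|N_{22}\|_F^2\\&\ge N_{11}\bullet D_{11}+2\|N_{12}\|_F^2\\&=N\bullet D-N_{22}\bullet D_{22}.\end{aligned}$$

Also $N_{22}\bullet D_{22}\le\|D\|\operatorname{tr}N_{22}$, and $\operatorname{tr}N-\operatorname{tr}N'=\operatorname{tr}D_{11}+\operatorname{tr}N_{22}\ge\operatorname{tr}N_{22}$. □

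Define the potential $\Phi(x):=\operatorname{tr}N(x)\,\|N(x)\|_F^2$. For $x\notin F$ let

$$\gamma(x):=\frac{\|d(x)\|}{C_g\operatorname{tr}N(x)}.$$

By (3), $0<\gamma(x)\le1$.

**Lemma 10.** *For $x\notin F$, we have $\Phi(x+p(x))\le e^{-\gamma(x)}\Phi(x)$.*

*Proof.* Let $T,\nu$ be the trace and Frobenius norm of $N(x)$, and let $T',\nu'$ be those of $N(x+p(x))$. The matrix $D=\mathcal A(p(x))\succeq0$ satisfies

$$N(x)\bullet D=\nu^2,\qquad \|D\|\le C_g\|p(x)\|=\frac{\nu^2}{\gamma T}.$$

Lemma 9 gives $\nu'^2\le\nu^2(T-T')/(\gamma T)$. With $\theta=\nu'^2/\nu^2\in[0,1]$, this says that $T'/T\le1-\gamma\theta$. Thus the potential is multiplied by at most

$$\theta(1-\gamma\theta)\le\theta e^{-\gamma\theta}\le e^{-\gamma}.$$

The last step holds because $\theta e^{-\gamma\theta}$ is nondecreasing on $[0,1]$ when $\gamma\le1$. □

Lemma 10 gives good progress when $\gamma$ is large. The next proof shows that $\gamma$ cannot remain small for long.

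*Proof of Proposition 3.* Take $k_0=0$, and suppose that $g(x^{(k)})>\varepsilon$ for $0\le k\le JK$. A subscript $k$ denotes evaluation at $x^{(k)}$. Put

$$T_k=\operatorname{tr}N_k,\quad \nu_k=\|N_k\|_F,\quad D_k=\mathcal A(p_k),\quad \delta_k=C_fC_g\alpha^{(k)},\quad \sigma_k=2m\delta_k/\varepsilon.$$

Then $\delta:=\sum_{k<JK}\delta_k\le\varepsilon/(8m)$ and $\sum_{k<JK}\sigma_k\le1/4$.

We first account for the objective steps. Let $T_k',\nu_k'$ be the trace and Frobenius norm of $(M_k-D_k)^+$. By (5), both are at least $\varepsilon-\delta_k\ge\varepsilon/2$, and

$$T_{k+1}\le T_k'+m\delta_k\le e^{\sigma_k}T_k',\qquad \nu_{k+1}\le\nu_k'+m\delta_k\le e^{\sigma_k}\nu_k'.$$

Let $\hat T_k$ and $\hat\nu_k$ be $T_k$ and $\nu_k$ multiplied by $\exp(-\sum_{j<k}\sigma_j)$. Both sequences are nonincreasing. By Lemma 10, $\hat\Phi_k:=\hat T_k\hat\nu_k^2$ satisfies $\hat\Phi_{k+1}\le e^{-\gamma_k}\hat\Phi_k$.

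Fix $a\in\{0,K,\dots,(J-1)K\}$. From here on, sums over $k$ range over $a\le k<a+K$. With $\ell:=\ln(\hat\Phi_a/\hat\Phi_{a+K})$, we have

$$\sum_k\gamma_k\le\ell. \tag{7}$$

Next we estimate $\Delta:=\sum_kp_k$ from both sides. Let

$$\bar\nu:=\|(M_a+\delta I)^+\|_F\le\nu_a+m\delta\le e^{1/8}\nu_a.$$

Summing (5) gives $\sum_{a\le j<k}D_j\preceq M_a+\delta I-M_k$. Therefore

$$p_k^T\sum_{a\le j<k}p_j=s_k\,N_k\bullet\sum_{a\le j<k}D_j\le s_k(\nu_k\bar\nu-\nu_k^2).$$

Since $\|p_k\|^2=s_k\nu_k^2$, it follows that

$$\|\Delta\|^2\le\sum_ks_k(2\nu_k\bar\nu-\nu_k^2)\le\bar\nu^2\sum_ks_k.$$

On the other hand, (3) gives $\|\Delta\|\ge u^T\Delta\ge\tau\hat T_{a+K}\sum_ks_k$. Hence

$$\sum_ks_k\le\frac{\bar\nu^2}{\tau^2\hat T_{a+K}^2}.$$

By definition, $\gamma_k^{-2}=C_g^2T_k^2s_k/\nu_k^2$. We also have $T_k\le e^{1/4}\hat T_a$ and $\nu_a/\nu_k\le\hat\nu_a/\hat\nu_k\le\hat\nu_a/\hat\nu_{a+K}$. Consequently,

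$$\sum_k\gamma_k^{-2}\le e^{3/4}\kappa^2\left(\frac{\hat T_a\hat\nu_a}{\hat T_{a+K}\hat\nu_{a+K}}\right)^2\le\kappa^2e^{2\ell+1}. \tag{8}$$

Hölder's inequality, (7) and (8) yield

$$27\kappa^2\le K^3\le\Big(\sum_k\gamma_k\Big)^2\sum_k\gamma_k^{-2}\le\kappa^2\ell^2e^{2\ell+1}.$$

As $e^3<27$, we obtain $\ell>1$. Applying this to all $J$ values of $a$ gives

$$\hat\Phi_{JK}\le e^{-J}m^2g(x^{(0)})^3\le e^{-1}\varepsilon^3.$$

But $g(x^{(JK)})>\varepsilon$ implies $\hat\Phi_{JK}>e^{-3/4}\varepsilon^3$, a contradiction. □

The next argument resembles Radzik's analysis of the discrete Newton method [15].

*Proof of Proposition 4.* We keep the notation above. If $x^{(k)}\notin F$, then (5) gives

$$s_k\,d_k^Td_{k+1}=N_{k+1}\bullet D_k\le N_{k+1}\bullet(M_k-M_{k+1})\le\nu_k\nu_{k+1}-\nu_{k+1}^2\le\frac{\nu_k^2}{4}=\frac{s_k\|d_k\|^2}{4}.$$

For diagonal matrices, $M_{k+1}\preceq M_k$ implies $N_{k+1}\preceq N_k$, so $0\le d_{k+1}\le d_k$. Thus

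$$\|d_{k+1}\|^2\le d_k^Td_{k+1}\le\|d_k\|^2/4,$$

which also holds when $d_k=0$. By (3), $g(x^{(k)})\le T_k\le2^{-k}\kappa T_0\le 2^{-k}m\kappa[g(x^{(0)})]^+$. □

## Appendix B Proof of Proposition 7

It suffices to treat zero step sizes. Indeed, suppose that (6) holds in that case but fails for a sequence of runs whose step sizes tend to zero. Along a subsequence, the chosen unit eigenvectors converge. The projection onto a finite intersection of cuts $H(B_i)$ with $B_i\ne0$ is continuous in the point and in the $B_i$, because a move along $u$ strictly increases every $B_i\bullet S(x)$. By induction on $k$, the runs converge to a run with zero step sizes. This contradicts the strict inequality in (6).

*Proof of part 1.* Take $2L+1$ disjoint edges with distinct weights in $(1,2]$, and let $x^{(0)}=0$. An untouched edge of weight $w$ contributes the eigenvalues $w/2$ and $0$ to $M(x)$.

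By Lemma 2, an eigenvector step adds $w/2$ to both ends of the heaviest untouched edge. This makes its block negative semidefinite and changes nothing else. Each iteration takes two such steps. After $L$ iterations one edge is still untouched, which proves (6). □

*Proof of part 2.* Let $n=2L+1$, and choose distinct $c_1,\dots,c_n\in(1,2]$. For each $i$, the diagonal of $S(x)$ contains $x_i-c_i$ once and $x_i-1/(2n)$ exactly $16n^2$ times. Then $C_g=1$ and $\tau=n^{-1/2}$. Let $x^{(0)}=0$.

Suppose that each $x_i$ is $0$ or $c_i$, and that at least one is $0$. Then $\|N(x)\|_F^2\le n(4+4)=8n$. The point $x'=\Pi_{H_{\min}(x)}(x)$ is obtained by raising one coordinate $x_i$ from $0$ to $c_i$. It satisfies

$$N(x)\bullet S(x')=c_i(c_i+8n)-\|N(x)\|_F^2>0.$$

Thus $x'$ lies in $H_{\rm comb}(x)$. By Lemma 2 it also satisfies all earlier cuts, so it is the projection onto the new outer approximation. Each iteration therefore raises exactly two coordinates, and (6) follows. □

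For part 3 we use many copies of a small block. The eigenvector step breaks the symmetry of one block. This creates a large entry in $d$, which keeps the next two steps along $d$ short on all the other blocks.

In $\mathbb R^6$, let

$$V=\{\zeta:\zeta_1+\zeta_2+\zeta_3=0,\ \zeta_4=\zeta_5=\zeta_6=0\},$$

and let $\Pi_V$ be the orthogonal projector onto $V$. Put

$$b_1=(1,1,1,-1,-1,0)^T,\qquad b_2=(0,0,0,1,-1,1)^T,\qquad W=b_1b_1^T+b_2b_2^T.$$

Note that $W$ vanishes on $V$. For a unit vector $v\in V$ and $\pi\ge0$, define

$$D_v=\operatorname{Diag}(v_1^2,\dots,v_6^2),\qquad G(v,\pi)=\Pi_V-W-2D_v-\pi e_5e_5^T.$$

Every such $v$ has $\sum_iv_i^4=1/2$, and the first three diagonal entries of $\Pi_V$ equal $2/3$. Hence

$$v^TG(v,\pi)v=0,\qquad \Pi_V\bullet G(v,\pi)=2/3. \tag{9}$$

**Lemma 11.** *There is $\beta\in(0,1)$ such that every matrix $G=G(v,\pi)$ satisfies*

$$\lambda_{\max}(G)\le1-\beta,\qquad \big\|(G^+_{55},G^+_{66})\big\|\ge\beta.$$

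*Proof.* We have $G\preceq\Pi_V-2D_v\preceq I$. An eigenvector of the middle matrix with eigenvalue $1$ would lie in $V$ and vanish on the support of $v$. This is impossible, since nonzero vectors of $V$ have at least two nonzero entries among the first three. Compactness in $v$ gives the first bound.

Suppose that the second bound fails for every $\beta>0$. Then there are matrices $G_j=G(v^j,\pi_j)$ with $v^j\to v$ and $G_j^+\to N\succeq0$, where $N_{55}=N_{66}=0$. Write $G=G(v,0)$. Taking limits in $G_jG_j^+=(G_j^+)^2$ and $G_j\preceq G_j^+$, we obtain:

- all rows of $GN-N^2$ vanish, except possibly the fifth;
- the quadratic form of $N-G$ is nonnegative on $\{\zeta:\zeta_5=0\}$.

By the second property and (9), $N\ne0$. Let $N\zeta=\mu\zeta$ with $\mu>0$ and $\zeta\ne0$. Then $\zeta_5=\zeta_6=0$, and $(G\zeta)_i=\mu\zeta_i$ for $i\ne5$.

Row 6 gives $b_2^T\zeta=0$, so $\zeta_4=0$. Row 4 then gives $b_1^T\zeta=0$, so $\zeta\in V$. Rows 1–3 give $1-2v_i^2=\mu$ on the support of $\zeta$.

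The numbers $v_1^2,v_2^2,v_3^2$ cannot all be equal. After permuting the first three coordinates, $\zeta$ is therefore a multiple of $e_1-e_2$, and $v_1^2=v_2^2<1/2$. This forces

$$v=\pm(1,1,-2,0,0,0)^T/\sqrt6.$$

For this $v$, the only possible direction for $\zeta$ is $e_1-e_2$, so $Nv=0$. By (9), $v^T(N-G)v=0$. The second property now implies $(Gv)_1=0$. But $(Gv)_1=v_1-2v_1^3=2v_1/3\ne0$, a contradiction. □

*Proof of part 3.* Put $r=L+2$, $\eta=\beta/14$ and $\rho=\eta/(2r)$. Let $q$ be the least even integer with $q\ge16r/(\beta^2\rho)$. Choose

$$1=\lambda_0>\lambda_1>\dots>\lambda_{L+1}\ge1-\eta.$$

Let $\bar M_0$ be block diagonal with blocks numbered $0,\dots,L+1$. Block $0$ is $G(v,0)$ for some unit $v\in V$. Block $j\ge1$ is $\lambda_j\Pi_V-W$.

*The graph.* Replace coordinate $i$ of $\bar M_0$ by a group of $n_i$ vertices. We take $n_i=q$ for the first four coordinates of each block and $n_i=2$ for the last two. Then $m=4r(q+1)=O(L^3)$.

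Let $U$ be the $m\times6r$ matrix whose $i$th column is supported on group $i$, with half of those entries equal to $n_i^{-1/2}$ and half equal to $-n_i^{-1/2}$. Choose $\omega\ge0$ so that

$$M_0=U\bar M_0U^T-\omega\mathbf 1\mathbf 1^T$$

has no positive entry. Give the edge $\{a,b\}$ the weight $-4(M_0)_{ab}$, and set $x^{(0)}=\operatorname{diag}(C-M_0)$. Then $M(x^{(0)})=M_0$.

Suppose that $x-x^{(0)}$ has a constant value $\chi_i\ge0$ on each group $i$, and put $\bar M=\bar M_0-\operatorname{Diag}(\chi)$. Then $M(x)U=U\bar M$, and $M(x)$ is negative semidefinite on the orthogonal complement of the range of $U$. Hence $N(x)=U\bar M^+U^T$, and $d(x)$ equals $\bar M^+_{ii}/n_i$ on group $i$. Eigenvectors with positive eigenvalues lie in the range of $U$. So all iterates have this form, and it suffices to follow $\bar M$.

*Short steps.* Call a block *active* if it lies within Frobenius distance $7\eta$ of some $G(v,\pi)$. The map $M\mapsto M^+$ is nonexpansive. If some block is active at $x$, Lemma 11 therefore gives

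$$\|d(x)\|^2\ge\tfrac12(\beta-7\eta)^2=\beta^2/8.$$

Every block is $\preceq\Pi_V$, so $\|N(x)\|_F^2\le2r$ and $s(x)\le16r/\beta^2$. Consequently, a move by $s\,d(x)$ with $0\le s\le s(x)$ increases $\chi_i$ by at most $\rho$ on each group of size $q$.

*Induction.* Let $I_3=\operatorname{Diag}(1,1,1,0,0,0)$. We claim that the following hold at $x^{(k)}$ for $k\le L$, with numbers $c_j\in[0,2k\rho]$.

(a) Each block $j>k$ equals $\lambda_j\Pi_V-W-c_jI_3$, and $\lambda_j-c_j$ is strictly decreasing in $j>k$.

(b) Block $k$ equals $\lambda_k\Pi_V-W-2\lambda D_v-c_kI_3$ for some unit $v\in V$ and some $\lambda\in[1-2\eta,1]$.

(c) Each block $j<k$ has largest eigenvalue at most $1-7\eta$.

These statements hold for $k=0$. Assume them for some $k<L$.

Block $k$ is active. It remains active if we subtract at most $\rho$ from each of its first four diagonal entries and any $\pi\ge0$ from the fifth. Indeed, its distance from $G(v,\pi)$ is then at most

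$$\sqrt2\,\eta+2\sqrt2\,\eta+2\eta<7\eta.$$

The matrix in (b) commutes with the reflection that swaps coordinates 4 and 5 and negates coordinate 6. It therefore leaves the span of $e_4-e_5$ and $e_6$ invariant, and it is negative semidefinite there. Hence its positive part annihilates $e_6$.

It follows that the step $y^{(k)}=x^{(k)}+p(x^{(k)})$ does not change the sixth diagonal entry of block $k$. Thus block $k$ is still active at $y^{(k)}$. Its largest eigenvalue is at most $1-\beta+7\eta=1-7\eta$, and this bound persists by Lemma 2.

The positive part of a block in (a) is $(\lambda_j-c_j)\Pi_V$. A move by $s\,d$ preserves the form of these blocks. It multiplies all the numbers $\lambda_j-c_j$ by the same positive factor $1-2s/(3q)$.

So the top eigenspace at $y^{(k)}$ is the copy of $V$ in block $k+1$, with an eigenvalue $\lambda\in[1-2\eta,1]$. Let $v$ be any unit vector in it. The normal of the eigenvector cut equals $v_i^2/q$ on group $i$ and has squared norm $1/(2q)$. The step to $z^{(k)}$ therefore subtracts $2\lambda D_v$ from block $k+1$ and changes no other block.

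Finally, Lemma 2 and $M(z^{(k)})\preceq M(y^{(k)})$ give

$$x^{(k+1)}=z^{(k)}+s\,d(y^{(k)}),\qquad 0\le s\le s(y^{(k)}).$$

Block $k$ is active at $y^{(k)}$, so this move subtracts from each block $j>k$ a multiple of $I_3$ of size at most $\rho$. This proves (a)–(c) for $k+1$.

By (a), $g(x^{(k)})\ge1-2\eta>1/2$ for $k\le L$. Since $g(x^{(0)})\le1$, (6) follows. □

## Appendix C Proof of Proposition 8

Let $r=2L$, $\mu=32r^2$ and $\xi=1/(16\mu\sqrt r)$. Index both the variables and the matrix coordinates by $0,\dots,r$. Define

$$a_1=e_0/\sqrt\mu-e_1,\qquad a_i=e_{i-1}-e_i\quad(2\le i\le r),$$

$$C=e_0e_0^T,\qquad A_0=\xi I,\qquad A_i=a_ia_i^T\quad(1\le i\le r).$$

Since $\sum_{i\ge1}A_i\preceq4I$, we have $C_g\le5$. Also $\tau\ge\xi$, so $\kappa=O(L^{5/2})$. Take $x^{(0)}=0$, which gives $g(x^{(0)})=1$.

For $x\ge0$, the matrix $M(x)\preceq C$ has at most one positive eigenvalue. A cut that is spectral at $x$ is therefore either satisfied by $x$ or equal to $H_{\min}(x)$. By Lemma 2, the point $x+p(x)=\Pi_{H_{\min}(x)}(x)$ satisfies all these cuts, and so do all later iterates. Each iteration of (2) thus consists of one or two steps $x\mapsto x+p(x)$. It suffices to prove that $g>1/2$ after any $j\le r$ such steps.

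We show by induction that after $j$ steps,

$$x_i\ge2r^2\quad(1\le i\le j),\qquad x_i=0\quad(i>j),\qquad 0\le\xi x_0\le\frac{j}{4r}. \tag{10}$$

Assume (10), and let $\theta\le1$ be the largest eigenvalue of $C-\sum_{i\ge1}x_iA_i$. The test vector $\sqrt\mu\,e_0+e_1+\dots+e_j$ gives $\theta\ge\mu/(\mu+j)>3/4$. Hence

$$g(x)=\theta-\xi x_0>1/2.$$

Now let $j<r$. The matrix $C-\sum_{i\ge1}x_iA_i$ is supported on coordinates $0,\dots,j$. On these coordinates it is irreducible with nonnegative off-diagonal entries. By the Perron–Frobenius theorem, its top eigenvector has the form

$$(\sqrt\mu,h_1,\dots,h_j,0,\dots,0)^T,\qquad h_i>0.$$

Put $h_0=1$ and $h_{j+1}=0$. Summing rows $i,\dots,j$ of the eigenvalue equation gives

$$x_i(h_{i-1}-h_i)=\theta\sum_{l=i}^jh_l\qquad(1\le i\le j).$$

So the $h_i$ decrease, and $h_{i-1}-h_i\le1/(2r)$ for $i\le j$. In particular, $h_j\ge1/2$.

Let $Z\in[\mu,2\mu]$ be the squared norm of this eigenvector. Let $v$ be its normalisation and $w=\mathcal A^*(vv^T)$. Then $w_0=\xi$ and $w_i=(h_{i-1}-h_i)^2/Z$ for $1\le i\le j+1$, and the other entries vanish. The differences $h_{i-1}-h_i$ are nonnegative and sum to $1$. Therefore

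$$w_{j+1}\ge\frac1{4Z},\qquad \frac1{16Z^2}\le\|w\|^2\le\frac1{Z^2}+\xi^2\le\frac2{Z^2}.$$

The next step is $p(x)=g(x)\,w/\|w\|^2$. It raises $x_{j+1}$ to at least $Z/16\ge2r^2$ and leaves $x_i=0$ for $i>j+1$. It increases $\xi x_0$ by at most $16Z^2\xi^2\le1/(4r)$. This proves (10) for $j+1$. □
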